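\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{tikz}

\title{\LARGE \bf
Worst-Case First Arrival Times of SwarmBug2 and Two Variants in Unknown Environments
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The algorithm SwarmBug2 splits a swarm in two at every obstacle it hits, so its first agent reaches the target as early as a Bug2 agent that always turns the best way. We ask how long this can take. Consider disjoint planar obstacles with perimeters $p_i$, whose boundaries cross the line through start and target $m_i<\infty$ times without tangential contacts. Let $D$ be the distance to the target, let the speed be one, and let the swarm be large enough for all splits. We show that the answer depends strongly on the rule for leaving an obstacle. As the algorithm is stated, agents may leave on either side of the target. The first arrival time is then at most $D+\frac14\sum m_ip_i$, and it can exceed $D+\frac1{16}\sum m_ip_i$ with arbitrarily many crossings. Trying every sequence of turns thus improves the worst case of a single Bug2 agent by only a constant factor. If agents leave only between start and target, the first arrival time is at most $D+2\sum p_i$. If they leave only at points closer to the target than all points of the line visited before, it is at most $D+\sum p_i$. The coefficients $2$ and $1$ are sharp. Finally, we give scenes with one obstacle and $m$ crossings in which deterministic, noncommunicating agents using any of these rules need a swarm of size $2^{m/2}$, up to a polynomial factor, to guarantee a time linear in the perimeter.
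\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Bug algorithms guide a robot through an unknown environment with a touch sensor and a few stored numbers. In Bug2, the robot moves along the $M$-line through the start and the target. When it hits an obstacle, it follows the boundary until it can rejoin the $M$-line closer to the target. Its only freedom is the direction in which it turns at each hit point, and bad turns can make it traverse the same boundary arbitrarily many times.

A swarm can avoid this choice by taking both directions. This is the idea of SwarmBug2, due to Johansson and Markdahl \cite{Johansson2023}. It raises a basic question. If every sequence of turns is tried, must one of them reach the target in a time linear in the total perimeter? Equivalently, are wrong turns the only cause of the poor worst case of Bug2? The answer limits what any direction heuristic or any splitting strategy can achieve.

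\subsection{Related work}

Lumelsky and Stepanov \cite{Lumelsky1986,Lumelsky1987} introduced Bug1 and Bug2 and bounded their path lengths by $D+\frac32\sum p_i$ and $D+\frac12\sum m_ip_i$, respectively. Here $D$ is the distance from start to target, $p_i$ is the perimeter of obstacle $i$, and $m_i$ counts the intersections of its boundary with the $M$-line. The term $M$-line can be read in two ways: as the segment from start to target, or as the whole line. The whole line is the definition in \cite{Johansson2023}, and the textbook account in \cite{LaValle2006} explicitly lets the robot use the part beyond the target.

Sankaranarayanan and Vidyasagar \cite{Sankar1990a,Sankar1990b} obtained the bound $D+2\sum p_i$ for the algorithm Alg1, which stores earlier hit and leave points and reverses when it meets one. Because of these reversals, its paths are in general not Bug2 paths for any sequence of turns, so the bound does not transfer to SwarmBug2. We borrow from their work the idea of comparing a leave point with the closest point visited so far. Rules for choosing the turn include alternation \cite{Horiuchi2001} and the local slope of the boundary \cite{Kamon1997}. The survey \cite{Mcguire2019} shows scenes in which each of these rules chooses badly.

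Multi-robot versions of Bug1 were analyzed in \cite{Sarid2007,Kandathil2020,Johansson2023}. For the first agent of SwarmBug2, the authors in \cite{Johansson2023} gave the upper bound $D+\frac12\sum p_i$ in special scenes, such as those where start and target lie outside the convex hull of every obstacle. They also gave a one-obstacle scene requiring time $D+(1-\varepsilon)p$. Their only bound for general scenes is $D+\frac12\sum m_ip_i$, which holds even for the last agent. We know of no earlier work that determines the worst case of Bug2 under the best sequence of turns.

\subsection{Contributions}

We determine this worst case for SwarmBug2, up to a constant factor, and find the exact perimeter coefficient for two variants. All results are for the model in Section~\ref{sec:sm}, and the upper bounds use the swarm size $n\geq2^{\frac12\sum m_i}$ assumed in \cite{Johansson2023}. The results are the following.

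\begin{itemize}
\item This swarm size is necessary in the worst case, up to a factor polynomial in $\sum m_i$, for any guarantee of the form $D+c\sum p_i$ with fixed $c$. This holds for all deterministic turning strategies without communication, under each of our leave rules.

\item SwarmBug2 with the whole line has no such guarantee. Its first arrival time is at most $D+\frac14\sum m_ip_i$, and it exceeds $D+\frac1{16}mp$ in one-obstacle scenes with arbitrarily large $m$.

\item In the variant RecordBug2, agents leave only at a new closest point of the $M$-line. Some agent then follows a path that never meets itself. This gives the bound $D+\sum p_i$, whose coefficient is sharp.

\item The variant SegmentBug2 is SwarmBug2 with the $M$-line read as a segment. Its first arrival time is at most $D+2\sum p_i$, and the coefficient $2$ is sharp. Under this reading, the results of \cite{Johansson2023} left the coefficient anywhere between $1$ and infinity.
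\end{itemize}

\section{SYSTEM MODEL}\label{sec:sm}

A swarm of $n$ point agents starts at $S$ and seeks a target $T$ in the plane. The agents know $S$, $T$ and their own positions, and they detect obstacles only by touch. They move at unit speed, so times equal lengths. We write $|X|$ for the distance from $X$ to $T$, set $D=|S|$, and let $t_f$ be the time at which the first agent reaches $T$.

A scene has finitely many pairwise disjoint obstacles, none containing $S$ or $T$. Each is a closed region bounded by a piecewise smooth Jordan curve of finite length $p_i$. One obstacle may be an enclosing wall. We argue on the sphere, where every obstacle and the closure of its complement are discs. The boundary of obstacle $i$ meets the line through $S$ and $T$ in $m_i<\infty$ points, and passes from one side of the line to the other at each. Such a \emph{crossing} is an \emph{exit} if the direction toward $T$ is free there, and an \emph{entry} otherwise. In the direction of $T$, each entry is followed by an exit of the same obstacle. Obstacle $i$ therefore has at most $m_i/2$ entries.

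Let $M$ be either the whole line or the segment $ST$. An agent alternates between two motions. A \emph{flight} goes straight toward $T$, from $S$ or an exit, and ends at $T$ or at the next entry, called a hit point. A \emph{walk} starts at a hit point $H$ and follows the boundary in one of the two directions. It ends at the first exit $X\in M$ allowed by the leave rule. We consider two rules:
\begin{itemize}
\item the \emph{plain rule} allows $X$ if $|X|<|H|$;
\item the \emph{record rule} allows $X$ if it is strictly closer to $T$ than every point of $M$ that the agent visited earlier.
\end{itemize}
The path produced by a sequence of turns is called a \emph{route}.

For each obstacle that meets $M$, fix one of its crossings on $M$ that is closest to $T$. Every such closest crossing is an exit, and we call the chosen one the \emph{last exit}. Under either rule, a walk ends at the latest when it reaches the last exit. Once a route has reached that point, it never hits the obstacle again. Each flight after the first starts closer to $T$ than the previous flight ended. Hence every route reaches $T$, hits obstacle $i$ at most $m_i/2$ times, and has flights of total length at most $D$.

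Our lower bounds use combs, as in \cite{Johansson2023}. A boundary arc between consecutive crossings can be given any sufficiently large length $w$ by inserting a zigzag in a small disc that avoids the line and the rest of the boundary. We call the result a \emph{long arc}. This operation changes neither the crossings nor their order along the boundary.

\section{LOWER BOUND ON THE SWARM SIZE}\label{sec:size}

We begin with a limitation shared by all the algorithms in this paper. Call a strategy \emph{noncommunicating} if each agent chooses its turns deterministically from its identity, its own past path and its own tactile readings. Repeatedly halving groups by identity is such a strategy, since all members of a group have the same past.

\begin{theorem}\label{thm:size}
For every $k\geq1$, there is a family of $2^k$ scenes, each with one obstacle and $m=2k+2$ crossings, with the following property for either $M$ and either leave rule. If $c\geq0$ is an integer and
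\begin{equation}\label{eq:size}
n\sum_{i=0}^{2c}\binom{k}{i}<2^k,
\end{equation}
then every noncommunicating strategy for $n$ agents has $t_f>D+cp$ in some scene of the family.
\end{theorem}

\begin{proof}
Let $T=(0,0)$ and $S=(0,k+2)$. The obstacle is the union of a roof $[-3,3]\times[k+3,k+4]$, two arms $[-3,-2]\times[1,k+4]$ and $[2,3]\times[1,k+4]$, and $k$ fingers
\[
I_j\times[k+2-j,\;k+\tfrac52-j],\qquad j=1,\dots,k.
\]
Each $I_j$ is either $[-2,1]$ or $[-1,2]$, so each finger is attached to exactly one arm. This gives $2^k$ scenes. In all of them, insert the same zigzag of length $w$ in the underside of the roof. Then $p=w+C$, where $C$ depends only on $k$. Fix $w>D+kC$.

Suppose that an agent hits finger $j$. If it turns toward the free tip, it leaves from the underside of finger $j$. Call the other turn \emph{wrong}. After a wrong turn, the agent climbs the arm, traverses the zigzag and descends the other arm. It leaves from the underside of the first finger $j'>j$ on that arm. If there is no such finger, it continues around the outside of the obstacle and leaves from the underside of finger $k$. This description is valid for both rules and both choices of $M$. It shows that the agent's turn at finger $j$ depends only on $I_1,\dots,I_{j-1}$.

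Fix an agent. For a given scene, let $A$ consist of the indices $j$ of its wrong turns and the corresponding indices $j'$, where these exist. We claim that $A$ determines the scene. Suppose that $I_1,\dots,I_{j-1}$ are known and the agent hits finger $j$. Its turn is then known, and the turn is wrong exactly when $j\in A$. This determines $I_j$. If the turn is wrong, the next element of $A$ is $j'$, which determines $I_{j+1},\dots,I_{j'}$. If there is no next element, all remaining intervals equal $I_j$. The claim follows by induction.

At most $c$ wrong turns give a set $A$ with at most $2c$ elements. Each agent therefore makes at most $c$ wrong turns in at most $\sum_{i\leq2c}\binom ki$ scenes. By \eqref{eq:size}, there is a scene in which every agent makes at least $c+1$. Since \eqref{eq:size} implies $c<k$, we get $t_f\geq(c+1)w>D+c(w+C)$ in that scene.
\end{proof}

\begin{corollary}\label{cor:size}
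For an integer $c\geq0$, a noncommunicating strategy that guarantees $t_f\leq D+cp$ on this family needs
\[
n\geq 2^{m/2-1}\big/(m/2)^{2c}.
\]
\end{corollary}

\begin{proof}
Use $\sum_{i\leq2c}\binom ki\leq(k+1)^{2c}$ and $k+1=m/2$.
\end{proof}

\begin{remark}
The counting step is a covering argument of the kind used for string guessing in advice complexity \cite{Bockenhauer2014}.
\end{remark}

\section{SwarmBug2}\label{sec:line}

\subsection{Procedure of SwarmBug2}

In our terminology, the algorithm of \cite{Johansson2023} reads as follows.

\begin{algorithm}[SwarmBug2]\label{alg:line}
Let $M$ be the whole line. All $n\geq2^{\frac12\sum m_i}$ agents form one group at $S$.
\begin{enumerate}[Step 1:]
\item The group makes a flight. If the flight ends at $T$, stop.
\item The group divides as evenly as possible. The two halves walk in opposite directions under the plain rule, and each returns to Step 1.
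\end{enumerate}
\end{algorithm}

A route has at most $\frac12\sum m_i$ hit points, so every route is followed by some agent. Thus $t_f$ is the length of the shortest route. The same holds for the two variants below.

\subsection{Bounds of SwarmBug2}

The remaining scenes are specified by cyclic lists of points. Take the line as the horizontal axis, with $T$ at $0$ and $S$ at $D$. Join consecutive points of the list, and the last point to the first, by semicircles lying alternately above and below the axis, starting above. The resulting curve is simple if no two semicircles on the same side have interleaving endpoints. The obstacle is the region it encloses.

\begin{theorem}\label{thm:line}
In every scene, a swarm using SwarmBug2 satisfies
\begin{equation}\label{eq:lineup}
t_f\leq D+\tfrac14\sum m_ip_i.
\end{equation}
For every $k\geq1$, there is a scene with one obstacle and $m=8k-4$ crossings in which
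\begin{equation}\label{eq:linelow}
t_f> D+\tfrac1{16}mp.
\end{equation}
\end{theorem}

\begin{proof}
The two walks from a hit point on obstacle $i$ lie in the two arcs joining it to the last exit. One of them has length at most $p_i/2$. Always choosing that one gives \eqref{eq:lineup}.

For \eqref{eq:linelow}, place points $h_1,l_1,h_2,l_2,\dots,h_k,l_k$ between $S$ and $T$, in this order from $S$. Place points $u_1,v_1,\dots,u_{k-1},v_{k-1}$ behind $S$, in this order away from $S$. Define the lists
\begin{align*}
\eta&=h_1,u_1,h_2,u_2,\dots,u_{k-1},h_k,\\
\lambda&=l_1,v_1,l_2,v_2,\dots,v_{k-1},l_k.
\end{align*}
Let a prime denote the reflection $x\mapsto-x$ of the axis. The boundary is given by $\eta$, then $\eta'$ reversed, then $\lambda'$, then $\lambda$ reversed; see Fig.~\ref{fig:double}.

Above the axis, the semicircles $h_ju_j$ and $l_jv_j$ are nested around $S$, and $h_kh_k'$ and $l_kl_k'$ are nested around $T$. Below the axis, the semicircles $h_{j+1}u_j$ and $l_{j+1}v_j$ are nested around $S$, and $h_1l_1$ joins neighboring points. The others are mirror images of these, so the curve is simple. Counting crossings from infinity shows that $S$ and $T$ are free, that all $h_j,h_j'$ are entries, and that all $l_j,l_j'$ are exits. The other crossings are farther from $T$ than $S$ is, so no walk ends there. Make $h_1l_1$ and $h_1'l_1'$ long arcs. Then $p=2w+C$ with $C$ independent of $w$.

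Consider a walk from $h_j$. In one direction it follows $\eta$ back to $h_1$, traverses a long arc, and follows $\lambda$. In the other direction it follows $\eta$ to $h_k$ and $\eta'$ back to $h_1'$, traverses a long arc, and follows $\lambda'$. No walk can end on $\eta$ or $\eta'$, and $|l_i|=|l_i'|<|h_j|$ holds exactly when $i\geq j$. The walk thus ends at $l_j$ or $l_j'$ and has length at least $w$. If $j<k$, the next hit point is $h_{j+1}$ or $h_{j+1}'$. Walks from $h_j'$ are symmetric.

Every route starts by hitting $h_1$, so it has $k$ walks and $t_f\geq kw$. The right side of \eqref{eq:linelow} is $(k-\frac12)w$ plus a term independent of $w$. Taking $w$ large completes the proof.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.33]
\draw[dashed] (-12,0)--(12,0);
\foreach \s in {1,-1}{\begin{scope}[xscale=\s]
\foreach \x/\r in {8/1,9/2,10/3,11/4} \draw (\x,0) arc (0:180:\r);
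\foreach \x/\r in {8/2,9/3,10/4,11/5} \draw (\x,0) arc (0:-180:\r);
\draw[line width=2pt] (6,0) arc (0:-180:0.5);
\end{scope}}
\draw (1,0) arc (0:180:1); \draw (2,0) arc (0:180:2);
\fill (0,0) circle (0.15) node[below]{\scriptsize $T$};
\fill (7,0) circle (0.15) node[below left=-2pt]{\scriptsize $S$};
\end{tikzpicture}
\caption{The scene of Theorem~\ref{thm:line} for $k=3$: a strip with both ends curled. The thick arcs are long.}
\label{fig:double}
\end{figure}

\begin{remark}
A single Bug2 agent with arbitrary turns needs at most $D+\frac12mp$. In the worst case, the exponentially large swarm therefore reduces the perimeter term by a factor of at most $8$. It can also be slower than a single Bug1 agent by an unbounded factor. Exact symmetry is not needed, because the proof uses only strict inequalities between the distances of entries and exits.
\end{remark}

\section{RecordBug2}\label{sec:rec}

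\subsection{Procedure of RecordBug2}

In Fig.~\ref{fig:double}, one group passes the entry $h_k$ close to $T$ and then leaves at the distant exit $l_1'$. The record rule forbids this. Like the plain rule, it needs one stored distance.

\begin{algorithm}[RecordBug2]
Let $M$ be the line or the segment. Each agent stores the least distance to $T$ among the points of $M$ it has visited. The swarm follows Algorithm~\ref{alg:line} with the record rule in Step 2.
\end{algorithm}

\subsection{Bounds of RecordBug2}

\begin{theorem}\label{thm:rec}
In every scene and for either $M$, some route under the record rule is a simple curve. Consequently, a swarm using RecordBug2 satisfies
\begin{equation}\label{eq:rec}
t_f\leq D+\sum p_i.
\end{equation}
\end{theorem}

\begin{proof}
We prescribe the turns. When an obstacle is first hit, at $F$ say, the point $F$ and the last exit $E$ divide its boundary into two arcs. Call them its \emph{banks} and orient both from $F$ to $E$. At $F$, take either bank. At every later hit point on this obstacle, follow the orientation of the bank containing that point. Each walk then stays within one bank.

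We show by induction along the route that it is simple and has the following property:
\begin{quote}
$(*)$ every walk starts strictly ahead of all earlier walks on its bank.
\end{quote}
By the record rule, a flight cannot meet the earlier route except at its own starting point. So suppose that the route is simple up to and including a hit point $H$ on an obstacle $O$, and that $(*)$ holds for all earlier walks. If $O$ has not been hit before, there is nothing to prove. Otherwise let $W_1,\dots,W_r$ be the earlier walks on $O$, in order of time. None of them contains $H$ or $E$. Let $\beta$ be the bank containing $H$, and let $L$ be the end of $W_r$.

Suppose that some earlier walk lies ahead of $H$ on $\beta$, and let $W_j$ be the earliest such walk. Since $W_1$ starts at $F$, we have $j\geq2$. Let $H'$ be the start of $W_j$ and $Z$ the end of $W_{j-1}$. Let $A$ be the open boundary arc between $Z$ and $H'$ that does not contain $E$. We claim that $H\in A$ and that $L$ is outside the closure of $A$.

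If $Z\in\beta$, then $Z$ is behind $H$ by the choice of $j$. So $A$ is a part of $\beta$ that contains $H$. By $(*)$, each of $W_j,\dots,W_r$ ends ahead of $H'$ on $\beta$ or ends on the other bank. If instead $Z$ is on the other bank, then $A$ consists of the parts of the two banks behind $Z$ and behind $H'$, and again it contains $H$. By $(*)$, each of $W_j,\dots,W_r$ ends ahead of $H'$ or ahead of $Z$, according to its bank. This proves the claim in both cases.

The pairs $\{Z,H'\}$ and $\{L,H\}$ therefore interleave on the boundary of $O$. But the parts of the route from $Z$ to $H'$ and from $L$ to $H$ are disjoint arcs in the closed disc complementary to $O$. This is impossible, so $(*)$ holds for the walk from $H$.

This walk thus meets no earlier walk on $\beta$. It meets none on the other bank, since it avoids $F$ and they avoid $E$. Flights touch boundaries only at endpoints of walks, so the route remains simple.

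The walks of a simple route have total length at most $\sum p_i$, which gives \eqref{eq:rec}.
\end{proof}

The turns in this proof depend on unexplored parts of the scene. No agent has to compute them, since the swarm follows every route.

The next result is the analogue for the record rule of Proposition 1 in \cite{Johansson2023}. We prove it with a different scene, which is needed again in Section~\ref{sec:seg}.

\begin{proposition}\label{prop:rec}
For every $\varepsilon>0$, there is a scene with one obstacle in which RecordBug2, with either $M$, has $t_f\geq D+(1-\varepsilon)p$.
\end{proposition}

\begin{proof}
Let $k\geq4$. Between $S$ and $T$, in order from $S$, place
\[
b_0,\ (a_1,b_1,x_1,y_1),\ \dots,\ (a_k,b_k,x_k,y_k),\ a_{k+1}.
\]
Behind $S$, in order away from $S$, place $u_1,v_1,\dots,u_k,v_k$. The boundary is given by the list
\begin{multline*}
b_0,\ (u_1,y_1,x_1,b_1),\ \dots,\ (u_k,y_k,x_k,b_k),\\
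a_{k+1},\ v_k,\ a_k,\ \dots,\ v_1,\ a_1;
\end{multline*}
see Fig.~\ref{fig:hook}. Call the direction of this list \emph{forward}.

Above the axis, the semicircles $b_{j-1}u_j$ and $a_jv_j$ are nested around $S$, each $y_jx_j$ joins neighbors, and $b_ka_{k+1}$ encloses only $y_kx_k$. Below the axis, the semicircles $y_ju_j$ and $a_{j+1}v_j$ are nested around $S$, and the others join neighbors. The curve is thus simple. By parity, $S$ and $T$ are free, the $b_j$ and $y_j$ are entries, and the $a_j$ and $x_j$ are exits. No walk ends behind $S$ and no crossing lies beyond $T$, so the choice of $M$ is immaterial. Make each $y_jx_j$ a long arc. Then $p=kw+C$ with $C$ independent of $w$.

The backward walk from $b_0$ ends at $a_1$, and the one from $b_j$ with $j\geq1$ ends at $x_j$. The backward walk from $y_j$ returns to $b_0$ through $j-1$ long arcs, passes $a_1,\dots,a_j$, and ends at $a_{j+1}$. Until its first forward turn, a route therefore hits $b_0,b_1,y_1,b_2,y_2,\dots$ in this order.

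A forward walk visits each $y_i$ just before $x_i$, so the record rule does not let it end at $x_i$. From $b_j$ or $y_j$, it continues to $a_{k+1}$ through at least $k-j$ long arcs. If this is the first forward turn and $j\geq2$, the route has already traversed $j-2$ long arcs in its walk from $y_{j-1}$. A route with no forward turn traverses $k-1$ long arcs in its walk from $y_k$. In all cases $t_f\geq(k-2)w$. Choose $k>2/\varepsilon$ and then $w$ large.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.33]
\draw[dashed] (-1,0)--(16,0);
\foreach \x/\r in {12/1,13/2,14/3,15/5,4/1.5} \draw (\x,0) arc (0:180:\r);
\foreach \x/\r in {10/0.5,8/0.5,4/0.5,12/3,13/4,14/6,15/7} \draw (\x,0) arc (0:-180:\r);
\foreach \x in {3,7} \draw[line width=2pt] (\x,0) arc (0:180:0.5);
\fill (0,0) circle (0.15) node[below]{\scriptsize $T$};
\fill (11,0) circle (0.15) node[below]{\scriptsize $S$};
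\end{tikzpicture}
\caption{The scene of Propositions~\ref{prop:rec} and \ref{prop:seg}, drawn for $k=2$: a spiral with one hook per turn. The thick arcs are long.}
\label{fig:hook}
\end{figure}

\section{SegmentBug2}\label{sec:seg}

\subsection{Procedure of SegmentBug2}

The last variant keeps the plain rule and ignores all crossings beyond the target.

\begin{algorithm}[SegmentBug2]
The swarm follows Algorithm~\ref{alg:line} with $M$ equal to the segment $ST$.
\end{algorithm}

An agent can now be forced to leave at an exit that the record rule would pass. We show that it can always return to the record route by a loop, and that these loops are pairwise disjoint.

\subsection{Bounds of SegmentBug2}

For the upper bound, draw $M$ vertically with $T$ at the bottom, and call its two sides east and west. A walk with the obstacle on its right crosses $M$ eastward at entries and westward at exits.

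Fix a hit point $H$. By reflection, we may assume that the walk from $H$ starts eastward, so that it has the obstacle on its right. Let $\Sigma$ be the segment from $T$ to a point just above $H$, with no crossing above $H$. The crossings on $\Sigma$ cut the boundaries that meet $\Sigma$ into arcs, which we call \emph{chords}. At each such crossing, one chord ends on the east side and one on the west side. Slitting the sphere along $\Sigma$ gives a disc whose rim runs down the east side and up the west side. The chords are disjoint arcs in this disc, so their ends do not interleave on the rim.

All exits on $\Sigma$ are below $H$. Under the plain rule, the walk therefore meets $\Sigma$ in distinct entries $Y_0=H,Y_1,\dots,Y_r$, where $r\geq0$, and then in its leave point $X$.

\begin{lemma}\label{lem:desc}
Each $Y_i$ with $i\geq1$ is below $Y_{i-1}$. If $r\geq1$, then $X$ is below $Y_{r-1}$.
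\end{lemma}

\begin{proof}
The entry $Y_1$ is below $H$ by the choice of $\Sigma$. Suppose that $Y_i$ is below $Y_{i-1}$. The chord between them joins the east side of $Y_{i-1}$ to the west side of $Y_i$. One of the two parts into which it cuts the rim consists of the east side below $Y_{i-1}$ and the west side below $Y_i$. The next chord starts on the east side of $Y_i$, so it also ends in this part. It ends either on the west side, at an entry below $Y_i$, or on the east side, at an exit below $Y_{i-1}$. Both statements follow by induction.
\end{proof}

\begin{lemma}\label{lem:loop}
Suppose that $X$ is above $Y=Y_r$, and that before hitting $H$ the route visited no point of $M$ below $H$. If the agent turns east at each following hit point, then it eventually hits $Y$. Its path from its first passage through $Y$ to this hit is a Jordan curve $\Lambda$ with no point of $M$ below $Y$. Moreover, the route before that first passage is disjoint from $\Lambda$.
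\end{lemma}

\begin{proof}
Since $X$ is below $H$, we have $r\geq1$. Let $\alpha$ be the chord from $Y$ to $X$. Both of its ends are on the east side. The flight from $X$ ends at an entry $U_1$ at or above $Y$.

Suppose that the agent has hit $U_j$, strictly between $X$ and $Y$. Suppose also that each walk from $U_i$ with $i<j$ was a single chord, ending on the east side of a lower exit $V_i$. Flights pass no crossings, so every crossing strictly between $X$ and $U_j$ lies in one of the segments $[U_i,V_i]$. The chord leaving $U_j$ eastward is disjoint from $\alpha$. It therefore ends on the east side, strictly between $X$ and $Y$. It is also disjoint from the chords $U_iV_i$, so it cannot end in any $[U_i,V_i]$. Hence it ends at an exit $V_j$ between $U_j$ and $Y$. The agent leaves there and hits an entry $U_{j+1}$ at or above $Y$.

After finitely many steps the agent hits $Y$. The closed curve $\Lambda$ consists of distinct chords with both ends on the east side, joined by disjoint flights within $[X,Y]$. It is thus a Jordan curve with no point of $M$ below $Y$.

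Orient $\Lambda$ in the direction of travel. Along each of its chords, the adjacent free space is on the left of $\Lambda$. At $Y$, the curve arrives from above and departs to the east. The boundary arc on the west side of $Y$ is therefore on the right of $\Lambda$. The earlier route approaches $Y$ along this arc, so just before $Y$ it is strictly on the right of $\Lambda$.

Suppose that the earlier route meets $\Lambda$, and consider the last time it does so, at a point $Q$. By the hypothesis and Lemma~\ref{lem:desc}, the earlier route visits $M$ only at or above $Y_{r-1}$, which is above $X$. So $Q$ is an interior point of a chord of $\Lambda$. Moving along the boundary would keep the route on $\Lambda$. It must therefore leave $Q$ into free space, that is, to the left of $\Lambda$. It then reaches the right of $\Lambda$ without meeting $\Lambda$ again, which contradicts the Jordan curve theorem.
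\end{proof}

\begin{theorem}\label{thm:seg}
In every scene, a swarm using SegmentBug2 satisfies
\begin{equation}\label{eq:seg}
t_f\leq D+2\sum p_i.
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho$ be the simple record route of Theorem~\ref{thm:rec} for the segment. We construct a route $\sigma$ under the plain rule. Call a hit point $H$ of $\sigma$ a \emph{checkpoint} if it lies on $\rho$ and neither route has visited a point of $M$ below $H$ on its way there. The first hit point is a checkpoint.

At a checkpoint $H$, let $\sigma$ turn in the direction in which $\rho$ continues along the boundary. Define $Y_0,\dots,Y_r$ and $X$ for this walk as above. All exits on $M$ passed before $X$ are above $H$, so $\rho$ also stays on the boundary until $X$. There are two cases.

If $X$ is below $Y_r$, then the record rule allows $X$ by Lemma~\ref{lem:desc}. Both routes leave at $X$, and their common flight ends at $T$ or at a checkpoint.

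If $X$ is above $Y_r$, let $\sigma$ turn as in Lemma~\ref{lem:loop}. It then follows $\rho$ from $H$ to $Y_r$, traverses a loop $\Lambda$, and hits $Y_r$. By Lemmas~\ref{lem:desc} and \ref{lem:loop}, this hit point is a checkpoint.

The checkpoints descend, so $\sigma$ reaches $T$. It consists of $\rho$ with finitely many loops inserted. By Lemma~\ref{lem:loop}, each loop is a Jordan curve disjoint from all earlier loops. The boundary arcs in the loops thus have total length at most $\sum p_i$. The same holds for the boundary arcs in $\rho$. The flights of $\sigma$ have total length at most $D$, and \eqref{eq:seg} follows.
\end{proof}

\begin{proposition}\label{prop:seg}
For every $\varepsilon>0$, there is a scene with one obstacle in which SegmentBug2 has
\[
t_f\geq D+(2-\varepsilon)p.
\]
\end{proposition}

\begin{proof}
Use the scene of Proposition~\ref{prop:rec}. The table lists all walks under the plain rule, as read from the boundary list. The column ``next'' gives the end of the following flight, and ``cost'' is the number of long arcs traversed.

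\begin{center}
\begin{tabular}{lllll}
\hline
hit & turn & leave & next & cost\\
\hline
$b_j$, $j<k$ & forward & $x_{j+1}$ & $y_{j+1}$ & $1$\\
$b_k$ & forward & $a_{k+1}$ & $T$ & $0$\\
$y_j$, $j<k$ & forward & $x_{j+1}$ & $y_{j+1}$ & $2$\\
$y_k$ & forward & $a_{k+1}$ & $T$ & $1$\\
$b_0$ & backward & $a_1$ & $b_1$ & $0$\\
$b_j$, $j\geq1$ & backward & $x_j$ & $y_j$ & $0$\\
$y_j$, $j<k$ & backward & $a_{j+1}$ & $b_{j+1}$ & $j-1$\\
$y_k$ & backward & $a_{k+1}$ & $T$ & $k-1$\\
\hline
\end{tabular}
\end{center}

Set $\phi(y_j)=2j$, $\phi(b_j)=2j+1$ and $\phi(T)=2k+1$. Each move increases $\phi$ by at most its cost, except for the backward moves from $b_0$, $y_1$, $y_2$ and $y_3$. These exceptional moves end at $\phi\leq9$, and every route starts at $\phi(b_0)=1$. The part of a route after its last exceptional move, or the whole route if there is none, therefore has cost at least $2k-8$. Hence $t_f\geq(2k-8)w$, while $p=kw+C$. Choose $k>8/\varepsilon$ and then $w$ large.
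\end{proof}

\begin{remark}
Under either reading of the $M$-line, the plain rule with the best possible turns has a worse worst case than a single Bug1 agent, whose coefficient is $\frac32$. RecordBug2 has coefficient $1$. This equals the guarantee in \cite{Johansson2023} for two agents using SwarmBug1, but RecordBug2 needs no exchange of information between groups.
\end{remark}

\section{CONCLUSIONS}

We asked whether trying every sequence of turns makes the travel time of Bug2 linear in the total perimeter. It does not when agents may leave anywhere on the line through start and target. It does when they leave only on the segment, with sharp coefficient $2$, or only at records, with sharp coefficient $1$. Neither restriction needs more stored distances than the original rule. For deterministic agents without communication, such linear guarantees require the exponential swarm size of SwarmBug2 in the worst case, up to a polynomial factor.

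Two questions remain open. For the whole line, we have located the best coefficient of $\sum m_ip_i$ only between $\frac1{16}$ and $\frac14$. Also, Theorem~\ref{thm:size} does not cover agents that wait for reports from others, and we do not know how few such agents can attain \eqref{eq:rec} or \eqref{eq:seg} under the same leave rules.

\end{document}
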